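# ON APPROXIMATION OF CONVEX OPERATOR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an operator that is convex relative to a closed pointed cone $K$ can be approximated by operators that are convex relative to given cones $K_n$. Let the domain be a separable Banach space of dimension at least two with the bounded approximation property. It is shown that all continuous $K$-convex operators can be so approximated if and only if finite systems of elements of $K$ can be approximated in $K_n$ together with their linear relations. This criterion fails on every separable domain without the bounded approximation property. In a separable range space, all Mosco approximations of $K$ satisfy the criterion in exactly two cases: the space is finite dimensional and $K$ has interior points, or every positive finite rank operator with values in $K-K$ has nonnegative trace. An application to the convergence of optimal values is given.

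**Key words:** operator constraints, convex operators, Mosco convergence, Riesz decomposition, bounded approximation property.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, $K\subset Y$ a closed convex cone, $f$ a functional on $X$, and $F:X\to Y$ a $K$-convex operator, i.e.,

$$tF(x)+(1-t)F(x')-F(tx+(1-t)x')\in K,\qquad x,x'\in X,\quad 0\le t\le 1 .$$

Consider the problem

$$\min_x\{f(x)\mid -F(x)\in K\}=f^* \tag{1}$$

and its approximations

$$\min_x\{f(x)\mid -F_n(x)\in K_n\}=f_n^* . \tag{2}$$

Lepp [1] studied such approximations assuming, among other things, that the cones $K_n$ converge to $K$ in the sense of Mosco [2], that the operators $F_n$ converge continuously to $F$, and that each $F_n$ is convex relative to its own cone $K_n$. The last requirement keeps the constraints in (2) convex. In general, however, $F$ itself is not $K_n$-convex. This leads to a question which precedes any stability analysis: once the cones $K_n$ have been chosen, do such operators $F_n$ exist?

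We have not found this question in the literature. In [1], as in the general calculus of set convergences [3], the approximating data are assumed to be given. In [4, 5] the smallest cone relative to which a fixed operator is convex is described. Closest in method are the papers on tensor products of cones [6–10], which are discussed in Section 3.

In this paper the question is answered for pointed cones $K$ and separable spaces $X$, $\dim X\ge2$, with the bounded approximation property. We describe the sequences $\{K_n\}$ along which all continuous $K$-convex operators can be approximated (Theorem 1), and show that the approximation property is indispensable (Theorem 2). For separable $Y$ we find all cones for which the Mosco convergence is enough (Theorem 3). The positive cones of Banach lattices are among them, while the second-order cone in $\ell^2$ is not. Finally, for reflexive $X$ and a smooth operator with invertible derivative at an admissible point, the construction gives convergence of optimal values (Theorem 4).

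## 2. CONVERGENCE OF CONVEX OPERATORS

Throughout the paper all cones in $Y$ are closed and convex, and $K$ is pointed, $K\cap(-K)=\{0\}$. The cones $K_n$ need not be pointed. For a cone $C$, denote by $C^*$ the set of $\lambda\in Y^*$ that are nonnegative on $C$. An operator $F$ is $C$-convex if and only if $\lambda\circ F$ is convex for all $\lambda\in C^*$.

We will use the following condition:

**X)** $X$ is separable, $\dim X\ge2$, and $X$ has the bounded approximation property, i.e., there are finite rank operators $P_j\in L(X,X)$ with $P_jx\to x$ for all $x$.

**Definition 1.** *Sets $C_n$ converge to $C$ in the sense of Mosco if*

1) *$C$ contains the limit of any weakly convergent subsequence of elements $y_n\in C_n$;*

2) *for any $y\in C$ there are $y_n\in C_n$, defined for all large $n$, with $\|y_n-y\|\to0$.*

**Definition 2.** *Operators $F_n$ converge continuously to $F$ if $F_n(x_n)\to F(x)$ whenever $x_n\to x$.*

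The Mosco convergence of cones is not sufficient even in $\mathbb R^4$.

**Example.** The cone $K=\{y\in\mathbb R^4_+\mid y_1+y_2=y_3+y_4\}$ is generated by the vectors $c_{ij}=e_i+e_{2+j}$, $i,j=1,2$. Add $(1,1,-1,-1)/n$ to $c_{11}$ and leave the other three vectors unchanged. The resulting vectors $c_{ij}^n$ form a basis and generate cones $K_n\to K$. The operator

$$F(x)=\big(2x_1^2,\ 2x_2^2,\ (x_1+x_2)^2,\ (x_1-x_2)^2\big),$$

with coordinates $F^1,\dots,F^4$, is $K$-convex. Suppose that $F_n=\sum g^n_{ij}c^n_{ij}\to F$ pointwise, with convex $g^n_{ij}$. Put $\Delta_hg=g(h)+g(-h)-2g(0)$. Summing the coordinates, we see that the nonnegative numbers $\Delta_hg^n_{ij}$ are bounded in $n$. Hence

$$\sum_j\Delta_hg^n_{ij}\to\Delta_hF^i,\qquad \sum_i\Delta_hg^n_{ij}\to\Delta_hF^{2+j}.$$

Thus $\Delta_hg^n_{ij}\to0$ on the two distinct lines $F^i(h)=0$ and $F^{2+j}(h)=0$. By convexity in $h$ this holds for all $h$. So $\Delta_hF\equiv0$, which is false.

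The missing requirement turns out to be the following.

**L)** For any $k_1,\dots,k_m\in K$ there are linear maps $J_n:\operatorname{span}\{k_1,\dots,k_m\}\to Y$ such that $J_nk_j\in K_n$ and $J_nk_j\to k_j$, $j=1,\dots,m$.

Call $\rho\in\mathbb R^m$ a *relation* of $k=(k_1,\dots,k_m)$ if $\sum\rho_jk_j=0$. For a cone $C$, let $C(k)$ be the set of systems in $C^m$ that satisfy all relations of $k$. Condition **L)** means that

$$\operatorname{dist}(k,K_n(k))\to0\quad\text{for every finite system } k \text{ in } K. \tag{3}$$

Denote

$$V(k)=\{(\lambda(k_1),\dots,\lambda(k_m))\mid\lambda\in Y^*\}.$$

This is the orthogonal complement of the space of relations. In (3) we may suppose that all $k_j\ne0$. Since $K$ is pointed, some $\lambda\in K^*$ is then positive at every $k_j$, so $V(k)$ contains a vector $t^0$ with positive coordinates. For a subspace $V\subset\mathbb R^m$ write $V_+=V\cap\mathbb R^m_+$.

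The first proposition encodes any system of linear relations in convex functions of two variables. Its proof uses the classical balance of gradient jumps at a vertex. The resulting rigidity at vertices of degree three was used by Johansen [11] to construct extremal convex functions.

**Proposition 1.** *Let a subspace $V\subset\mathbb R^m$ contain a vector $t^0$ with positive coordinates. There exist Lipschitz functions $h_1,\dots,h_m$ on $\mathbb R^2$, a finite set $\Omega\subset\mathbb R^2$, and vectors $v_z\in V$, $z\in\Omega$, such that the maps*

$$Ht=\sum_jt_jh_j,\qquad \Lambda g=\sum_{z\in\Omega}g(z)v_z$$

*have the following properties:*

1) *$Ht$ is convex for $t\in V_+$;*

2) *$\Lambda g\in V_+$ for every convex $g:\mathbb R^2\to\mathbb R$;*

3) *$\Lambda Ht=t$ for $t\in V$.*

*Proof.* Appending the coordinate $\sum_j jt_j$ to the vectors of $V$ gives an isomorphic pair $(V,V_+)$, for which $V^\perp$ contains $(1,2,\dots,m,-1)$. So we may assume that $V^\perp$ contains a vector with pairwise distinct coordinates. Such vectors form an open subset of $V^\perp$, and we choose a basis $\rho^1,\dots,\rho^q$ among them, with $|\rho^r_j|\le1/(4m+4)$. Put

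$$p_j(\xi,\eta)=\sum_{r=1}^q(\xi-r-\rho^r_j\eta^+)^+,\qquad h_j(\xi,\eta)=\max\{p_j(\xi,\eta),\,M(\eta-j)\}.$$

Here $a^+=\max\{a,0\}$, and $M>q+2\max_j\max_Dp_j$, where $D=[0,q+1]\times[-1,m+1]$.

Each $h_j$ is convex on each of the half-planes $\eta>0$ and $\eta<0$. Let $t\in V$ and $\xi_0\notin\{1,\dots,q\}$. Near $(\xi_0,0)$ the terms with $\eta^+$ cancel, and

$$Ht=\Big(\sum_jt_j\Big)\sum_{r<\xi_0}(\xi-r)$$

is affine. Hence for $t\in V_+$ the function $Ht$ is convex on every line that avoids the points $(r,0)$. By continuity it is convex, which proves 1).

Let us describe where these functions break in $D$. By the choice of $M$, the function $M(\eta-j)-p_j$ has positive slope in $\eta$ along vertical lines and along all lines $\xi=r+\rho_i^r\eta$. Its zero set in $D$ is therefore a polygonal line $\gamma_j$, which joins the vertical sides of $D$ within the strip $j\le\eta<j+1/2$.

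Let $l_{rj}$ be the segment of the line $\xi=r+\rho^r_j\eta$ between $(r,0)$ and $\gamma_j$. It lies in the strip $|\xi-r|\le1/4$. For $\eta>0$ the function $h_j$ breaks exactly along the connected set $\Gamma_j=\gamma_j\cup\bigcup_rl_{rj}$. Let $\Gamma$ be the union of all $\Gamma_j$ and of the segments $s_r=\{r\}\times[-1,0]$. Inside $D$ the graph $\Gamma$ has vertices of three kinds only:

a) the upper end of $l_{rj}$, where three pairwise nonparallel edges of $\Gamma_j$ meet;

b) the transversal crossing of $l_{ri}$ with a straight piece of $\gamma_j$, $i>j$;

c) the point $(r,0)$, where $s_r,l_{r1},\dots,l_{rm}$ meet.

The convex function $Ht^0$ breaks exactly along $\Gamma$, so $\Gamma$ divides $D$ into convex polygons. Every $Ht$, $t\in V$, is affine on each of them.

For each polygon subtract the value of $g$ at the mean of the vertices from the mean of the values of $g$ at the vertices. Denote the sum of these differences by $\beta(g)$. Then $\beta(Ht)=0$ for $t\in V$. For convex $g$ we have $\beta(g)\ge0$, with equality only if $g$ is affine on every polygon.

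Next choose a short segment with midpoint on an edge of $\gamma_j$ and with no other point in $\Gamma$. Let $\tau_j(g)$ be the second difference of $g$ on this segment, divided by that of $h_j$. Then $\tau=(\tau_1,\dots,\tau_m)$ satisfies $\tau(Ht)=t$, and $\tau(g)\ge0$ for convex $g$.

We claim that $\tau(g)\in V$ if $g$ is convex and $\beta(g)=0$. The jump of $\nabla g$ across an edge is normal to that edge. On an edge of $\Gamma_j$ it is thus a scalar multiple of the jump of $\nabla h_j$. The jumps around any vertex sum to zero. At a vertex a) this forces the three multipliers to coincide, and at a vertex b) it forces the multipliers on opposite edges to coincide. Consequently, the multiplier equals $\tau_j(g)$ on all of $\Gamma_j$. At a vertex c) we find that

$$\sum_j\tau_j(g)\,(1,-\rho^r_j)$$

equals the jump across $s_r$, whose second coordinate is zero. So $\tau(g)\perp\rho^r$ for every $r$, as claimed.

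Let $\Omega$ consist of the points used in $\beta$ and $\tau$. A function $g$ on $\Omega$ extends to a convex function on $\mathbb R^2$ if and only if there are vectors $w_z$ with

$$g(z')\ge g(z)+\langle w_z,z'-z\rangle,\qquad z,z'\in\Omega .$$

The restrictions of convex functions to $\Omega$ thus form a projection of a polyhedral cone. This projection is generated by the restrictions of finitely many convex functions $g_i$. Let $\Pi$ be the orthogonal projection onto $V$ and put

$$\Lambda g=\Pi\tau(g)+c\,\beta(g)\,t^0 .$$

If $\beta(g_i)=0$, then $\Lambda g_i=\tau(g_i)\in V_+$. For the remaining $i$ we have $\Lambda g_i\in V_+$ once $c$ is large enough. This gives 2), and 3) holds for every $c$. The proposition is proved.

The second proposition reduces a convex operator to finitely many elements of the cone. Neither normality of $K$ nor interior points are needed.

**Proposition 2.** *Let $F:\mathbb R^d\to Y$ be continuous and $K$-convex, and let $r,\varepsilon>0$. There exist an affine operator $A$, a finitely generated cone $Q\subset K$, and a continuous $Q$-convex operator $\Phi:\mathbb R^d\to\operatorname{span}Q$ such that $\|F(x)-A(x)-\Phi(x)\|\le\varepsilon$ for $|x|\le r$.*

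*Proof.* Subtracting an affine operator, assume that $F$ vanishes at $0,e_1,\dots,e_d$. Let $u$ be the sum of the values of $F$ at the vertices of the cube $D=[-r-3,r+3]^d$. Pairing opposite vertices shows that $u\in K$.

For $\lambda\in K^*$ let $l$ be a linear minorant of $\lambda\circ F$. Then $0\le\lambda\circ F-l\le\lambda(u)$ on $D$. In particular, $|l(e_i)|\le\lambda(u)$. Hence, with $c=1+d(r+3)$,

$$|\lambda(F(z))|\le c\,\lambda(u),\qquad z\in D,\quad \lambda\in K^*. \tag{4}$$

If $u=0$, then $F=0$ on $D$ and there is nothing to prove.

Take a smooth probability density $\omega$ supported in the unit ball such that $\|\omega*F-F\|\le\varepsilon/2$ for $|x|\le r$. Take a smooth function $\chi$ equal to $1$ for $|x|\le r+1$ and to $0$ for $|x|\ge r+2$. Divide $D$ into small cubes $D_i$ with centres $z_i$ and put

$$y_i=\int_{D_i}F(z)\,dz,\qquad W(x)=\chi(x)\sum_i\omega(x-z_i)y_i .$$

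By (4), $c|D_i|u\pm y_i\in K$. So $u$ is an interior point of $K\cap E$ in the finite dimensional space $E$ spanned by $u$ and the $y_i$.

For $|x|\le r+1$ we have

$$W(x)-(\omega*F)(x)=\sum_i\int_{D_i}\big(\omega(x-z_i)-\omega(x-z)\big)F(z)\,dz .$$

Fix $\delta>0$. If the partition is fine enough, this difference has norm at most $\delta$. Differentiate the identity twice, and use (4), the uniform continuity of $\omega''$, and the $K$-convexity of $\omega*F$. For a fine partition we obtain

$$W''(x)[v,v]+\delta u\in K,\qquad |x|\le r+1,\quad |v|=1 .$$

Since $W''$ is bounded and takes its values in $E$, there is also $c_1>0$ with $W''(x)[v,v]+c_1u\in K$ for all $x$ and $|v|=1$.

Let $\psi(x)=c_1\big((|x|^2-r^2)^+\big)^3$. This is a convex $C^2$ function with $\psi''\ge c_1I$ for $|x|\ge r+1$. Put

$$\Phi(x)=W(x)+\big(\delta|x|^2+\psi(x)\big)u .$$

Then $\Phi''(x)[v,v]\in\delta u+(K\cap E)$ for all $x$ and $|v|=1$. For $|x|\le r+2$ these elements form a compact subset of the interior of $K\cap E$ in $E$. Cover it by finitely many full-dimensional simplices in $K\cap E$, and let $Q$ be generated by their vertices and $u$. For $|x|>r+2$ the element $\Phi''(x)[v,v]$ is a positive multiple of $u$. Hence $\Phi$ is $Q$-convex.

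Finally, $\|F-\Phi\|\le\varepsilon/2+\delta+\delta r^2\|u\|$ for $|x|\le r$, and it remains to take $\delta$ small. The proposition is proved.

**Theorem 1.** *Let $X$ satisfy* **X)**, *let $K$ be a pointed cone in $Y$, and let $K_n$ be arbitrary cones in $Y$. Fix $A\in L(X,Y)$ and $\delta>0$. The following statements are equivalent:*

1) *condition* **L)** *holds;*

2) *for every continuous $K$-convex $F:X\to Y$ there are continuous $K_n$-convex operators $F_n$ converging continuously to $F$;*

3) *every $K$-convex operator $A+\Phi$, where $\Phi$ is of class $C^\infty$, has finite dimensional range, and satisfies $\|\Phi'\|,\|\Phi''\|\le\delta$ on $X$, is a pointwise limit of $K_n$-convex operators.*

*The implication* 3) $\Rightarrow$ 1) *holds for any Banach space $X$ with $\dim X\ge2$.*

*Proof.* Assume 1). Apply Proposition 2 to the restriction of $F$ to $P_jX$, with $\varepsilon=1/j$ and a Euclidean ball containing $\{P_jx\mid\|x\|\le j\}$. We obtain $A_j,Q_j,\Phi_j$. Let $J_{jn}$ be the maps given by **L)** for the generators of $Q_j$. Since $J_{jn}Q_j\subset K_n$, the continuous operators

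$$F_{jn}=(A_j+J_{jn}\Phi_j)\circ P_j$$

are $K_n$-convex. There are $n_1<n_2<\dots$ such that

$$\|F_{jn}(x)-F(P_jx)\|\le2/j\quad\text{for }\|x\|\le j,\ n\ge n_j .$$

Put $j(n)=j$ for $n_j\le n<n_{j+1}$, put $j(n)=1$ for $n<n_1$, and let $F_n=F_{j(n),n}$. Then

$$F_n-F\circ P_{j(n)}\to0\quad\text{uniformly on bounded sets.} \tag{5}$$

The $P_j$ are uniformly bounded, so $x_n\to x$ implies $P_{j(n)}x_n\to x$. This proves 2). Clearly 2) implies 3).

Assume 3), and let $k$ be a finite system of nonzero elements of $K$. Apply Proposition 1 to $V(k)$ and put $H_k=\sum_jh_jk_j$. By property 1) of that proposition, $H_k:\mathbb R^2\to Y$ is $K$-convex.

For an operator $U:\mathbb R^2\to Y$ define $\Lambda U\in Y^m$ by

$$(\Lambda U)_j=\sum_{z\in\Omega}(v_z)_j\,U(z).$$

Since $v_z\in V(k)$, the system $\Lambda U$ satisfies all relations of $k$. Applying functionals and using properties 2) and 3) of Proposition 1, we get

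$$\Lambda H_k=k,\qquad \Lambda U=0\ \text{ for affine }U,\qquad \Lambda U\in K_n(k)\ \text{ for }K_n\text{-convex }U .$$

Choose bounded linear maps $\iota:\mathbb R^2\to X$ and $\pi:X\to\mathbb R^2$ with $\pi\iota=I$. Let $\omega$ be a smooth, compactly supported probability density on $\mathbb R^2$. As $H_k$ is Lipschitz, $\omega*H_k$ has bounded first and second derivatives. For small $\sigma>0$, statement 3) applies to

$$F=A+\sigma(\omega*H_k)\circ\pi$$

and gives $K_n$-convex operators $F_n\to F$. The systems $\sigma^{-1}\Lambda(F_n\circ\iota)$ belong to $K_n(k)$ and converge to $\Lambda(\omega*H_k)$. Therefore

$$\limsup_n\operatorname{dist}(k,K_n(k))\le\|\Lambda(H_k-\omega*H_k)\| .$$

Shrinking the support of $\omega$ to the origin gives (3). The theorem is proved.

**Remark 1.** If $A$ is an isomorphism and $\delta<\|A^{-1}\|^{-1}$, the operators in 3) have Lipschitz, everywhere invertible derivatives. Thus the smoothness and Fredholm conditions imposed on $F$ in [1] do not remove the obstruction.

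**Remark 2.** For $\dim X=1$ the Mosco convergence is always sufficient. Indeed, piecewise linear interpolants of $F$ have the form $a+xb+\sum_i(x-s_i)^+k_i$ with $k_i\in K$, and the $k_i$ can be approximated independently.

The next theorem shows that the approximation property in **X)** cannot be weakened. We use the theorem of Godefroy and Kalton ([12], Theorem 5.3): a Banach space has the bounded approximation property if, for some constant $L$, its identity can be approximated uniformly on each compact set by $L$-Lipschitz self-maps with finite dimensional range.

**Theorem 2.** *Let $X$ be any separable Banach space without the bounded approximation property. There exist a separable space $Y$, a pointed cone $K\subset Y$, cones $K_n$ that satisfy* **L)** *and converge to $K$ in the sense of Mosco, and a continuous quadratic $K$-convex operator $F:X\to Y$, such that no sequence of $K_n$-convex operators converges continuously to $F$.*

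*Proof.* Write $X=X_0\oplus\mathbb R$ with the equivalent norm $\|x\|+|t|$. The space $X_0$ also lacks the bounded approximation property. Let $S$ be the unit ball of $X_0^*$ with the weak* topology, so that $X_0\subset C(S)$. Denote by $Oy$ the odd part of $y\in C(S)$. Put

$$Y=\{y\in C(S)\mid Oy\in X_0\},\qquad K=\{y\in Y\mid y\ge0\},\qquad F(x,t)=(x+t\mathbf 1)^2 .$$

Since $OF(x,t)=2tx$, the operator $F$ acts into $Y$, and it is $K$-convex.

Take increasing finite dimensional subspaces $Y_n\ni\mathbf 1$ with dense union in $Y$, and let $K_n=K\cap Y_n$. Given nonzero $k_1,\dots,k_m\in K$, choose $\lambda\in Y^*$ with $\lambda(k_j)\ge1$. Choose linear maps $I_n$ from their span into $Y_n$ with $\varepsilon_n=\max_j\|I_nk_j-k_j\|\to0$. The maps $J_n=I_n+\varepsilon_n\lambda(\cdot)\mathbf 1$ verify **L)**. As $K_n\subset K$, the Mosco convergence follows.

Suppose that $K_n$-convex operators $F_n$ converge continuously to $F$. By continuous convergence at the origin, there is $\delta>0$ such that $\|F_n\|\le1$ on the ball of radius $4\delta$ for all large $n$. The real functions $F_n(\cdot)(s)$, $s\in S$, are convex. Hence these $F_n$ are $\delta^{-1}$-Lipschitz on the ball of radius $2\delta$. For $\|x\|\le\delta$ put

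$$\Psi_n(x)=\frac1{2\delta}\,O\big[F_n(x,\delta)-F_n(x,0)-F_n(0,\delta)+F_n(0,0)\big]\in X_0 .$$

Modulo $Y_n$ the operator $F_n$ is affine, so the bracket belongs to $Y_n$. Thus the maps $\Psi_n$ have finite dimensional ranges and are $\delta^{-2}$-Lipschitz. They converge to the identity pointwise, and therefore uniformly on compact subsets of the ball.

Composing them with the radial retraction onto this ball and rescaling, we satisfy the assumption of the Godefroy–Kalton theorem for $X_0$ with $L=2\delta^{-2}$. This contradiction proves the theorem.

## 3. CONES FOR WHICH THE MOSCO CONVERGENCE IS SUFFICIENT

Condition **L)** concerns a particular sequence of cones. We now ask when it follows from the Mosco convergence alone. Introduce the condition

**T)** $\operatorname{tr}T\ge0$ for every finite rank $T\in L(Y,Y)$ with $T(K)\subset K$ and $T(Y)\subset K-K$.

**Definition 3.** *The cone $K$ has the Riesz decomposition property if, whenever $a_1+a_2=b_1+b_2$ with $a_i,b_j\in K$, there is a $2\times2$ matrix with entries in $K$, row sums $a_i$, and column sums $b_j$. The cone is normal if $\|a\|\le\mathrm{const}\,\|a+b\|$ for all $a,b\in K$.*

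For an operator $T$ as in **T)**, let $E\supset T(Y)$ be a finite dimensional space spanned by $K_E=K\cap E$. Let $\varphi\in E^*$ be positive on $K_E\setminus\{0\}$. Note that $\operatorname{tr}T=\operatorname{tr}T|_E$. The following proposition adapts standard duality arguments (cf. [6–8]).

**Proposition 3.** 1) *The Riesz decomposition property implies* **T)**.

2) *Under* **T)**, *every $k\in K^m$ is a limit of finite sums of systems $(t_1c,\dots,t_mc)$ with $t\in V(k)_+$ and $c\in K$.*

3) *If $Y$ is reflexive and $K$ is normal, then* **T)** *implies the Riesz decomposition property.*

*Proof.* 1) Let $\theta$ be the restriction of $\varphi\circ T$ to $K-K$. If $\theta=0$, then $T|_E=0$. Suppose that $\theta\ne0$. By the Riesz–Kantorovich theorem, the order bounded linear functionals on $K-K$ form an order complete vector lattice [13]. By Kakutani's theorem, the ideal generated by $\theta$ is order isomorphic to a space $C(S)$, $S$ compact, with $\theta$ corresponding to $\mathbf 1$.

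This ideal contains $\psi\circ T$ for all $\psi\in E^*$. So there is a continuous $z:S\to E$ such that $\psi\circ T$ corresponds to $\psi\circ z$. Taking $\psi$ nonnegative on $K_E$, we see that $z(S)\subset K_E$.

Choose a finite partition of unity $\{\theta_i\}$ and points $s_i$ with $\|z-\sum\theta_iz(s_i)\|\le\varepsilon$ on $S$. Regarding the $\theta_i$ as positive functionals on $K-K$, we get

$$\Big\|Ty-\sum_i\theta_i(y)z(s_i)\Big\|\le\varepsilon\,\theta(y),\qquad y\in K .$$

Hence $T|_E$ is a limit of operators with traces $\sum_i\theta_i(z(s_i))\ge0$.

2) Otherwise, by separation in $Y^m$, there are $\lambda_j\in Y^*$ such that

$$\sum_j\lambda_j(k_j)<0,\qquad \sum_jt_j\lambda_j\in K^*\ \text{ for all }t\in V(k)_+ . \tag{6}$$

Put $T=\sum_j\lambda_j(\cdot)k_j$. For $\mu\in K^*$ we have $\mu\circ T=\sum_j\mu(k_j)\lambda_j\in K^*$, so $T(K)\subset K$. But $\operatorname{tr}T<0$, contrary to **T)**.

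3) Apply 2) to $k=(a_1,a_2,b_1,b_2)$. Any $t\in V(k)_+$ satisfies $t_1+t_2=t_3+t_4$, and so consists of the row and column sums of a nonnegative matrix. We thus obtain matrices with entries in $K$ whose row and column sums tend to $a_i$ and $b_j$. By normality the entries are bounded, and a weak limit point is the required matrix. The proposition is proved.

**Theorem 3.** *Let $X$ satisfy* **X)**, *and let $K$ be a pointed cone in a separable Banach space $Y$. The following statements are equivalent:*

1) *for all cones $K_n$ converging to $K$ in the sense of Mosco and every continuous $K$-convex $F:X\to Y$, there are continuous $K_n$-convex operators converging continuously to $F$;*

2) *$K$ satisfies* **T)**, *or $\dim Y<\infty$ and $\operatorname{int}K\ne\emptyset$.*

*Proof.* By Theorem 1, statement 1) means that (3) holds for every Mosco approximation of $K$.

Let **T)** hold and $K_n\to K$. In a finite sum from Proposition 3, part 2), replace each $c\in K$ by elements of $K_n$ converging to it. The resulting systems belong to $K_n(k)$ and converge to that sum. Since the sum can be taken arbitrarily close to $k$, we obtain (3).

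Let $\dim Y<\infty$ and $e\in\operatorname{int}K$. Every interior point of $K$ belongs to $K_n$ for large $n$, as one sees by approximating the vertices of a simplex in $K$ around it. So, for any $\varepsilon>0$, the system $(k_j+\varepsilon t_j^0e)_j$ belongs to $K_n(k)$ for large $n$. Again (3) follows.

Suppose now that 2) fails. We construct cones $K_n\to K$ violating (3).

First let $\dim Y=\infty$. Take an operator $T$ violating **T)**, and a point $e$ interior to $K_E$ in $E$. The map $y\mapsto y+\varepsilon\varphi(y)e$ sends a compact base of $K_E$ into the interior of $K_E$. It therefore sends $K_E$ into a cone $Q$ generated by finitely many $k_1,\dots,k_m\in K_E$ that span $E$. Composing $T$ with this map for small $\varepsilon>0$, we may assume that $T(K)\subset Q$ and $\operatorname{tr}T<0$.

Write $T=\sum_j\lambda_j(\cdot)k_j$ with $\lambda_j\in Y^*$. If $t=(\mu(k_j))_j\in V(k)_+$, then $\mu\ge0$ on $Q$, and $\sum_jt_j\lambda_j=\mu\circ T\in K^*$. So (6) holds.

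Put $Z_0=\bigcap_j\operatorname{Ker}\lambda_j$. Let $C$ be any cone generated by finitely many linearly independent elements $w_i\in K+Z_0$. By independence, every $k'\in C(k)$ has the form $k'_j=\sum_it^i_jw_i$ with $t^i\in V(k)_+$. Consequently,

$$\sum_j\lambda_j(k'_j)=\sum_i\Big(\sum_jt^i_j\lambda_j\Big)(w_i)\ge0 .$$

By (6), $\operatorname{dist}(k,C(k))$ is bounded below by a positive constant independent of $C$.

It remains to approximate $K$ by such cones. By separability there are a dense sequence $\{c_i\}$ in $K$ and functionals $\mu_l\in K^*$ with $K=\{y\mid\mu_l(y)\ge0,\ l=1,2,\dots\}$. The space $Z_n=Z_0\cap\bigcap_{l\le n}\operatorname{Ker}\mu_l$ is infinite dimensional. So we can choose $u_{in}\in Z_n$, $\|u_{in}\|\le1/n$, such that the elements $c_i+u_{in}$, $i\le n$, are linearly independent. Let them generate $K_n$. Part 2) of Definition 1 follows from the density of $\{c_i\}$. Part 1) holds because $\mu_l\ge0$ on $K_n$ for $n\ge l$.

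Now let $\dim Y<\infty$, so that $\operatorname{int}K=\emptyset$. By Proposition 3, some equality $a_1+a_2=b_1+b_2$ in $K$ admits no Riesz decomposition. A finite dimensional pointed cone is normal. Hence the row and column sums of matrices with entries in $K$ form a closed convex cone in $Y^4$. Separating $(a_1,a_2,b_1,b_2)$ from it, we find $\lambda_i,\mu_j\in Y^*$ with

$$\lambda_i+\mu_j\in K^*\quad(i,j=1,2),\qquad \sum_i\lambda_i(a_i)+\sum_j\mu_j(b_j)<0 . \tag{7}$$

Take $\xi\in Y^*$ vanishing on $K$ and $u\in Y$ with $\xi(u)=1$. Write $\bar y=y-\xi(y)u$, and put

$$K_n=\{y\mid \bar y\in K,\ \ -\lambda_i(\bar y)\le n\xi(y)\le\mu_j(\bar y),\ \ i,j=1,2\}.$$

For bounded $y_n\in K_n$ we have $\xi(y_n)\to0$, so all their limit points lie in $K$. For $y\in K$, (7) shows that $y+n^{-1}\big(\min_j\mu_j(y)\big)u\in K_n$. Thus $K_n\to K$.

If $a_1^n+a_2^n=b_1^n+b_2^n$ in $K_n$, then

$$\sum_i\lambda_i(\bar a_i^n)+\sum_j\mu_j(\bar b_j^n)\ge n\,\xi(b_1^n+b_2^n-a_1^n-a_2^n)=0 .$$

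By (7), such systems cannot converge to $(a_1,a_2,b_1,b_2)$. The theorem is proved.

**Corollary.** *Let $X$ satisfy* **X)**, *and let $K$ be a normal cone in a separable, reflexive, infinite dimensional space $Y$. Then statement* 1) *of Theorem* 3 *holds if and only if $K$ has the Riesz decomposition property.*

Condition **T)** is often easy to check. It holds for the positive cone of any Banach lattice. It also holds for the nonnegative functions in $C^r[0,1]$. Indeed, for the Bernstein operators $B_ny=\sum_iy(i/n)p_{in}$, $p_{in}\ge0$, we have

$$\operatorname{tr}T=\lim_n\operatorname{tr}(B_nT)=\lim_n\sum_i(Tp_{in})(i/n)\ge0 .$$

It fails for the second-order cone $\{y\in\ell^2\mid y_1\ge\|(y_2,y_3,\dots)\|\}$, although this cone has interior points: the operator $Ty=(y_1,-y_2,-y_3,0,\dots)$ has trace $-1$. It fails also for the cone of positive semidefinite Hilbert–Schmidt matrices: take for $T$ the adjugate of the upper left $2\times2$ block, completed by zeros.

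We now compare these results with earlier ones. The $K$-convex operators may be viewed as a maximal tensor product of $K$ with the cone of convex functions. The sums $\sum g_ik_i$, with $g_i$ convex and $k_i\in K$, form the minimal product. In [6], Choquet simplices were characterized by the coincidence of minimal and maximal products. The square serves there as a test object, and the separation in (7) follows this idea. For a finite dimensional pointed generating cone, **T)** holds exactly when the cone is generated by a basis. This is due to Barker and Loewy [7] and to Tam (see [8], Theorem 5.1). In [9] it was proved that the two products of such cones coincide only if one factor is generated by a basis, and [10] treats the infinite dimensional case.

These theorems concern fixed cones, and they do not decide whether approximation is possible along a given sequence $\{K_n\}$. Nor is the coincidence of the two products necessary for approximation, since every finite dimensional cone with interior points satisfies Theorem 3. Note also that Theorems 1 and 3 require neither an order unit nor normality.

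## 4. CONVERGENCE OF OPTIMAL VALUES

Let us return to problems (1) and (2), and denote their admissible sets by $G$ and $G_n$. In [1], the existence of the operators $F_n$, the invertibility of their derivatives, and the regular convergence of these derivatives are hypotheses. Under **L)**, convergent approximations can be constructed from assumptions on $F$ alone.

**Theorem 4.** *Let $X$ be reflexive and satisfy* **X)**. *Let cones $K_n$ converge to the pointed cone $K$ in the sense of Mosco and satisfy* **L)**. *Let $F$ be $K$-convex with a uniformly continuous Fréchet derivative, and let $F'(x_0)$ be an isomorphism of $X$ onto $Y$ for some $x_0\in G$.*

*Then there are continuous $K_n$-convex operators $F_n$, converging continuously to $F$, such that $G_n\to G$ in the sense of Mosco. For every continuous, convex, coercive $f$ we have $f_n^*\to f^*$. Moreover, solutions of* (2) *exist for large $n$, form a bounded sequence, and all their weak limit points solve* (1).

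*Proof.* The adjoints $P_j^*$ converge to the identity in the weak operator topology, and $X^*$ is separable. By Mazur's theorem we may replace the $P_j$ by convex combinations of their tails so that also $P_j^*x^*\to x^*$ in norm for all $x^*\in X^*$.

Assume $x_0=0$ and write $F=b+A+\Psi$, where $b=F(0)\in-K$ and $A=F'(0)$. The operator $\Psi$ is $K$-convex and bounded on bounded sets, and $\Psi(x)=o(\|x\|)$. The proof of Theorem 1 gives continuous $K_n$-convex operators $\Psi_n$ satisfying (5) with $\Psi$ in place of $F$. They factor through $P_{j(n)}$ and so are compact. The operators $F_n=b+A+\Psi_n$ are $K_n$-convex and converge continuously to $F$.

Let $x_n\in G_n$ converge weakly to $x$ along a subsequence. Then $P_{j(n)}x_n$ also converges weakly to $x$. By (5) the elements $F_n(x_n)$ are bounded. Since $Y$ is reflexive, we may assume that they converge weakly to some $y$, and then $-y\in K$. For $\lambda\in K^*$, the weak lower semicontinuity of $\lambda\circ\Psi$ and (5) give $\lambda(y)\ge\lambda(F(x))$. Hence $y-F(x)\in K$, and $x\in G$.

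To prove part 2) of Definition 1, choose $r>0$ such that $\|A^{-1}\Psi(P_jz)\|\le r/4$ for $\|z\|\le r$ and all $j$. If $n$ is large and $\|A^{-1}(y-b)\|\le r/2$, then

$$z\mapsto A^{-1}\big(y-b-\Psi_n(z)\big)$$

is a compact continuous map of the ball $\|z\|\le r$ into itself. By Schauder's theorem, the equation $F_n(z)=y$ has a solution in this ball.

Let $x\in G$. Choose $y_n,b_n\in-K_n$ with $y_n\to F(x)$ and $b_n\to b$. Put $d_n=F_n(x)-y_n$ and $t_n=\|d_n\|^{1/2}+1/n$, so that $t_n\to0$ and $d_n/t_n\to0$. For large $n$ there are $z_n$, $\|z_n\|\le r$, with

$$F_n(z_n)=b_n-(1-t_n)d_n/t_n .$$

Then

$$(1-t_n)F_n(x)+t_nF_n(z_n)=(1-t_n)y_n+t_nb_n\in-K_n .$$

By $K_n$-convexity the points $(1-t_n)x+t_nz_n$ belong to $G_n$, and they converge to $x$. Thus $G_n\to G$.

The set $G$, and the sets $G_n$ for large $n$, are nonempty, closed, and convex, so the problems have solutions. Approximating a solution of (1) by elements of $G_n$, we get $\limsup f_n^*\le f^*$. By coercivity the solutions of (2) are bounded. Their weak limit points lie in $G$, and $f$ is weakly lower semicontinuous. Hence $\liminf f_n^*\ge f^*$, and these limit points solve (1). The theorem is proved.

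For finitely many functional inequalities the cone is $\mathbb R^m_+$, and for pointwise inequalities in $L^p$ or $C$ it is a lattice cone. In these cases **L)** follows from the Mosco convergence, so the question of this paper does not show itself there. It does arise for infinite dimensional second-order and semidefinite constraints, where the approximating cones have to be chosen with **L)** in view.
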